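# A Small Share of Two-Receiver Multicast Can Destabilize FIFO Networks at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the First In First Out (FIFO) discipline can carry heterogeneous traffic. For fixed-length unicast packets with fixed routes and i.i.d. arrivals, FIFO is known to be stable whenever every link has load below one. We show that this guarantee has no margin that is uniform over networks. For every $\varepsilon>0$ we construct a network with fixed routes and Poisson sources that is unstable under FIFO. Every link has load at most $\varepsilon$, no packet has more than two receivers, and multicast is at most a fraction $\varepsilon$ of the traffic on each link. The same construction gives an unstable unicast network of load at most $\varepsilon$ in which a packet grows at most once, by a factor of at most $1+\varepsilon$. The networks depend on $\varepsilon$ and are very large. As a consequence, FIFO cannot replace the priority scheduler in the UMW+ policy of Sinha and Modiano. With one periodically failing link, a binding admission cap, suitable tie-breaking and any large $V$, the virtual queues stay bounded, while the physical queues grow linearly with probability at least $1-\varepsilon$.

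## I. Introduction

A network that mixes unicast and multicast traffic must duplicate packets at intermediate nodes, so flow is not conserved. Sinha and Modiano [1] gave a utility-optimal policy for such networks, called UMW+, which builds on their Universal Max-Weight policy [2]. It takes its admission, routing and link activation decisions in a virtual network. Stability of the physical queues [1, Theorem 2] is then proved for the Extended Nearest to Origin (ENTO) scheduler, a priority rule derived from [3]. Since routers ordinarily keep one FIFO queue per link, it is natural to ask whether that theorem also holds for FIFO, at least when the load is light and multicast is rare.

For unicast traffic there is good reason to expect so. FIFO networks in which all classes at a server have the same mean service time are said to be of Kelly type [4]. Bramson [5] used an entropy function to prove that their fluid models are stable at every load below one. In slotted time, a special case of [6, Theorem 1] gives positive recurrence for FIFO networks with unit packets, fixed unicast routes, independent i.i.d. sources and all loads below one.

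The classical unstable examples lie far from this setting. Those of Bramson [7], [8] and Seidman [9] rely on unequal service times, and the low-load examples of [8] mix slow and very quick services. Those of Bhattacharjee, Goel and Lotker [10] and Andrews [11] also work at arbitrarily low load, but an adversary controls the injections.

In this paper we show that an arbitrarily small departure from flow conservation is enough. Our contributions are the following.

- We construct unstable FIFO networks with Poisson sources and load at most $\varepsilon$, in which two-receiver multicast is at most a fraction $\varepsilon$ of the traffic on *every* link. If each multicast class is replaced by two unicast classes, which only adds load, the network becomes stable.
- We obtain the same instability for unicast networks whose packet lengths differ by a factor of at most $1+\varepsilon$. Thus no positive load guarantees stability for all networks that are nearly of Kelly type.
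- We show that Theorem 2 of [1] fails if ENTO is replaced by FIFO. In our example the delivered utility falls short of the optimum by an amount that does not vanish as $V\to\infty$.

The construction is guided by the entropy function of [5], although the proofs do not use it. A burst of size $\sigma$ that travels at $h$ times its mean rate carries entropy about $\sigma\log h$. Duplication raises this by a small fraction, once in the life of a packet. Bursts must therefore be handed on to fresh traffic with an even smaller relative loss, and our main tool (Lemma 4) does this. The use of a growing fluid cycle and of fluid limits follows [12], [13].

Section II gives the model. Section III develops operations on fluid bursts, and Section IV assembles them into a network. Section V proves the two theorems, and Section VI concludes. The Appendix contains the passage from fluid to packets.

## II. System Model and Problem Formulation

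### A. System Model

*Network Model:* The network is a directed graph without interference. Time is slotted, and link $e$ can transmit $c_e$ units of length in each slot in which it is ON. Links are always ON unless stated otherwise.

Each link has one FIFO queue. A packet joins its next queue in the slot after its transmission ends. Packets that reach a queue in the same slot are ordered by any fixed rule, or uniformly at random.

*Traffic Model:* Each class has a source and a route, which is a path or a directed tree. Packets are duplicated where the tree branches. The *load* of a link is the mean traffic routed through it per slot, divided by its mean service per slot. Fix $\varepsilon\in(0,1/2]$. We consider two types of network.

- **Type M.** All packets have unit length, and every class has one or two receivers. On every link, the two-receiver classes make up at most a fraction $\varepsilon$ of the mean traffic.
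- **Type G.** All classes are unicast. A packet may grow once along its route, as when a header is added. All packet lengths lie within a factor $1+\varepsilon$ of each other.

### B. The UMW+ Policy

In [1], class $k$ has an increasing, strictly concave utility $U_k$, and link $e$ has a virtual queue $\tilde Q_e$. In each slot, UMW+ gives class $k$ a route of minimum weight $C_k(t)$, where link $e$ has weight $\tilde Q_e(t)$. It then admits

$$\arg\min_{0\le x\le A_{\max}}\big(C_k(t)x-VU_k(x)\big)\tag{1}$$

packets of that class. An admitted packet enters all the virtual queues on its route at once. Links are activated by a Max-Weight rule. Without interference, activating every ON link is a valid choice.

### C. The Stability Problem

Let $Q(t)$ be the total physical backlog. The network is *rate stable* if $Q(t)/t\to0$ almost surely. We ask whether some $\varepsilon>0$ makes FIFO rate stable on all networks of Type M, or of Type G, with load at most $\varepsilon$.

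## III. The Fluid Network Framework

Fix an integer $q\ge2/\varepsilon$ and put

$$w=1+\frac1q,\qquad n=3q+1,\qquad r=1+\frac1{2n},$$

$$\gamma=(1-1/r)^2=(2n+1)^{-2},\qquad K=2^{1/\gamma},\qquad H=K^2 .$$

### A. The Fluid Equations

We write the FIFO equations in the form used in [6]. For a class $k$ on link $e$, let $A_{ke}(t)$ be the amount that has entered by time $t$, including the initial content. Let $D_{ke}(t)$ be the amount that has left, and let $A_e,D_e$ be the sums over $k$. Let $\Gamma_{ke}(y)$ be the amount of class $k$ among the first $y$ units to enter. These functions are nondecreasing, and $\sum_k\Gamma_{ke}(y)=y$. A *fluid solution* satisfies

$$A_{ke}(t)=\Gamma_{ke}(A_e(t)),\qquad D_{ke}(t)=\Gamma_{ke}(D_e(t)),\tag{2}$$

$$D_e(t)=\min\Big\{c_et,\ \inf_{0\le s\le t}\big[A_e(s)+c_e(t-s)\big]\Big\}.\tag{3}$$

Each class enters its first link at its mean rate. Its arrivals at a later link are its departures from the preceding link, multiplied by the growth factor if its packets grow there.

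The *state* records, for all $k,e,y$, the amount of class $k$ among the first $y$ units waiting at $e$. We compare states in the uniform norm.

Suppose a link of capacity $c$ is backlogged and has total input rate $X(t)$. Then the departure time $\varphi(t)$ of the fluid arriving at $t$ satisfies $\varphi'(t)=X(t)/c$. The rate of each class in that fluid is therefore multiplied by $c/X(t)$. An empty link with $X\le c$ changes nothing.

### B. Streams and Pulses

A *stream* is a set of classes that travel together. Its *weight* is its total mean rate, which will be $1$ or $w$. Its *profile* $F(t)$ at a point of its route is its cumulative flow divided by its weight. We call $F'$ its *speed*. A stream at its source is *fresh* and has $F(t)=t$. Everywhere else $F(t)\le t$.

**Definition 1.** A stream has a *pulse* on $[a,b]$ if its speed is at most $1$ before $a$ and equals a constant $h>1$ on $(a,b)$. The pulse has *front* $a$, *origin* $F(a)$, *size* $F(b)-F(a)$ and *width* $\ell=b-a$.

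- It is *clean* if $F(t)=t$ for $t\ge b$.
- It is *tame* if $F(t)=t$ for $t\ge a+2\ell$, and the speed at time $a+s\ell$ is at most $K^{2-s}$ for $1<s<2$.

Every clean pulse is tame. A fresh stream counts as a clean pulse of width zero, with any front and any speed $h\ge1$. A *private link* is a link that carries a single stream.

**Lemma 1 (Smoothing).** *Let $F$ have speed at most $1$ before $a$, and let its chord over $[a,b]$ have slope $h>1$. Suppose that $F$ lies strictly above this chord on $(a,b)$ and has speed at most $h$ after $b$. Then a private link of load $1/h$ is backlogged exactly on $(a,b)$. Its output equals the chord on $[a,b]$ and equals $F$ elsewhere.*

*Proof.* Divide (3) by the weight, so that the capacity is $h$. The infimum is attained at $s=a$ for $t\in[a,b]$, and at $s=t$ otherwise. ∎

In particular, a clean pulse on $[a,b]$ with $b>a$ can be *stretched* to a clean pulse on $[a,b']$ for any $b'>b$.

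### C. Junctions

Let $a<x<x'$. A *junction from $x$ to $x'$* is a link that carries two kinds of stream. The *pushers* have pulses on $[a,x]$. The $\nu$ *targets* have weight one and have pulses with front $x$. We call $x$ the *position* of the junction.

Its capacity $c$ is defined as the traffic arriving during $[a,x]$, divided by $x'-a$. If $M$ is the sum of weight times size over the pushers, then

$$M\le c\,(x'-a)\le M+\nu(x-a).$$

Every junction below has load less than one and satisfies

$$\nu(x-a)^2<M(x'-x).\tag{4}$$

The link is therefore empty until $a$. By (4) we have $c<M/(x-a)$, so the pushers alone overload it on $(a,x)$. Hence $\varphi(x)=x'$. Each target leaves with speed at most $1$ before $x'$, and its origin leaves at $x'$, which is its new front. A pusher of size $\sigma$ keeps its front $a$, and on $(a,x')$ it leaves with speed at least

$$\frac{\sigma}{x'-a}\cdot\frac{M}{M+\nu(x-a)}.\tag{5}$$

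**Lemma 2 (Clean Junctions).** *Suppose that (4) holds, that all pulses are clean, and that the targets have a common interval $[x,b]$ and speed $h$. Let $W$ be the total weight of the pushers, and suppose that $\theta=(\nu h+W)/c<1$. Then the busy period is $(a,z)$, where*

$$x'<z\le x+\frac{x'-x}{1-\theta}.$$

*The output of each target is concave on $[x',\infty)$ and has speed at least $c/(\nu+W)$ on $(x',z)$.*

*Proof.* The backlog at time $x$ is $c(x'-x)$. Afterwards the input rate is positive and at most $\theta c$, which gives the bounds on $z$. During the busy period, the fluid of a target's pulse leaves with speed $h/\theta>h$. Any later fluid in the busy period leaves with speed $c/(\nu+W)\in(1,h/\theta]$. After $z$ the output equals the input. The output speed is therefore nonincreasing after $x'$. ∎

The next lemma moves the front of a pulse forward while keeping its speed. Used repeatedly, it turns a fresh stream into a large pulse.

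**Lemma 3 (Lifting).** *Let $J\ge H\ell$. Take one pusher of weight $w$ with a clean pulse on $[a,a+\ell]$ of size at least $J$. Take $\nu$ targets with clean pulses on a common interval, with front $a+\ell$ and speed $h\ge H$, where $8\nu h\ell\le J$.*

*A junction of load at most $1/H$, followed by private links, gives the targets clean pulses of speed $h$ with front $a+2\ell$. It gives the pusher a clean pulse on $[a,a+4\ell]$. All origins are preserved.*

*Proof.* Rescale so that $a=0$ and $\ell=1$, and use the junction from $1$ to $2$. Since $\nu\le J/8\le M/8$, condition (4) holds. Also $c\ge J/2$, so $\theta\le1/2$ and $z\le3$. Finally $c/(\nu+w)\ge4\nu h/(3\nu)>h$, which bounds the load.

Each target leaves with speed above $h$ on $(2,z)$. It then has speed $h$ for whatever remains of its pulse, and afterwards its profile equals $t$. Apply Lemma 1 with the chord of slope $h$ that starts at time $2$.

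Let $G$ be the output of the pusher and $\sigma$ its size. The chord of $G$ over $[0,4]$ has slope $(\sigma+3)/4<\sigma/3$. By (5), the speed on $(0,2)$ is at least $4\sigma/9$. On $[2,3]$ we have $G\ge G(0)+\sigma$, and from time $3$ on we have $G(t)=t$. So $G$ lies strictly above the chord on $(0,4)$, and Lemma 1 applies. ∎

The following lemma is the key step. It narrows $n$ pulses by the factor $r$ while widening only $n-1$ slightly heavier pulses by the same factor.

**Lemma 4 (Exchange).** *Let $J\ge H\ell$. Take $n-1$ pushers of weight $w$ with tame pulses on $[a,a+\ell]$, and $n$ targets with clean pulses on $[a+\ell,a+2\ell]$. Suppose that all sizes lie in $[J,(1+\frac1{4n})J]$.*

*A junction of load at most $3/H$, followed by private links, gives the targets clean pulses on $[a+2\ell-\ell/r,\ a+2\ell]$. It gives the pushers tame pulses on $[a,a+r\ell]$. Origins are preserved and sizes do not decrease. For a pusher without targets, a private link alone has the same effect.*

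*Proof.* Rescale so that $a=0$ and $\ell=1$. Use the junction from $1$ to

$$x'=2-\frac1r=\frac{n+1}{nr}.$$

The pushers have total weight $(n-1)w=n+2$. Thus $(n+2)J\le M\le2nJ$, and (4) holds because $x'-1=1/(2n+1)$. The capacity satisfies

$$r\Big(n+\frac12\Big)J<r\,\frac{n(n+2)}{n+1}\,J\le c<M\le 2nJ .$$

In particular the load $(2n+2)/c$ is at most $3/H$.

On $(1,2)$ the pushers have speed at most $K$, so

$$nJ\le X\le nJ+J/4+(n+2)K\le\Big(n+\frac12\Big)J .$$

Hence $r<c/X\le2$ on $(1,2)$. The busy period therefore ends at some $z\in(x',2)$, and

$$\varphi(t)\le2-\frac{2-t}{r}\qquad(1\le t\le2).\tag{6}$$

*Targets.* A target of speed $h$ leaves with speed above $rh$ on $(x',z)$ and with speed $h$ on $(z,2)$. Its chord over $[x',2]$ has slope $rh$. Lemma 1 gives the required clean pulse.

*Pushers.* By (5), a pusher of size $\sigma$ leaves with speed at least $(\sigma-2)/x'$ on $(0,x')$. Afterwards its speed is at most $2K$. The slope of its chord over $[0,r]$ lies between $\sigma/r$ and $(\sigma+2K)/r$. Since $r-x'=r\gamma$ and $\sigma\gamma\ge K^2\gamma>8K$, we have

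$$2K<\frac\sigma r\le\frac{\sigma+2K}r<\frac{\sigma-2}{x'}.$$

Lemma 1 thus gives a pulse on $[0,r]$ of size at least $\sigma$, and changes nothing after time $r$.

*Tameness.* The output profile equals $t$ from time $2$ on. Consider fluid that leaves at a time $sr\in(r,2)$. It arrived at some time $t\in(1,2)$, and by (6),

$$s\le\frac1r\Big(2-\frac{2-t}r\Big)=1-\gamma+\frac{t-1}{r^2}\le t-\gamma .$$

Its speed is at most $2K^{2-t}=K^{2-t+\gamma}\le K^{2-s}$, as required.

Without targets, apply Lemma 1 directly on $[0,r]$. Tameness is preserved because $s=t/r<t$. ∎

## IV. Construction of the Network

### A. Cohorts

Let $I=800nH$, and choose an integer $\Lambda$ with $r^{\Lambda-1}\ge6\cdot4^I$. Put

$$\ell_j=(2n)^\Lambda r^j,\qquad Z=\ell_\Lambda,\qquad J=HZ .$$

The numbers $\ell_0,\dots,\ell_\Lambda$ are integers. For $0\le i<I$ put

$$d_i=4^i\ell_1,\qquad m_i=\lceil J/d_i\rceil,\qquad \nu_i=\lfloor Z/(24d_i)\rfloor .$$

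Since $24d_i\le Z$, we have $m_i\le2J/d_i$ and $\nu_i\ge Z/(48d_i)$. Let $N=4nI\prod_i\nu_i$.

For each integer $a$ with $3J\le a\le\alpha$, we create a *cohort* of

$$N_a=N(a+4nJ)$$

fresh streams of weight one. The endpoint $\alpha$ is chosen in Section IV-C. Write $b=a+\ell_0$. A cohort with $a\ge5J$ passes through the following four stages.

**1. Lifting.** Divide the cohort into $I$ equal parts, and divide part $i$ into groups of $\nu_i$ streams. Each group is the target of Lemma 3, with $\ell=d_i$ and $h=3H$, at the successive positions

$$x=b-Z-kd_i,\qquad k=m_i,\dots,1 .$$

The pusher at position $x$ comes from cohort $x-d_i$. Each stream ends with a clean pulse with front $b-Z$ and width $m_id_i/(3H-1)<Z$. Stretch it to $[b-Z,b]$. Its size is then $Z+m_id_i\in[J,J+2Z]$.

**2. Compression.** For $j=\Lambda,\dots,1$, use the streams in groups of $n$ as targets of Lemma 4 with $\ell=\ell_j$. The pushers come from cohort $b-2\ell_j$. Each stream ends with a clean pulse on $[a,b]$.

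**3. Gain.** Divide the cohort into two halves, and give each stream a partner in the other half. The weight of each stream now rises from $1$ to $w$.

- In Type G, the stream is one class, and its packets grow from length $q$ to length $q+1$.
- In Type M, the stream consists of $q$ classes of equal rate. One of them is duplicated, and the copy joins the partner stream.

In Type M, the new profile is a weighted average of two clean pulses on $[a,b]$, so it is again such a pulse. In both types, stretch it to $[a,a+\ell_1]$.

**4. Pushing.** In each half, a fraction $1/(2n)$ of the streams are *lifters* and the rest are *compressors*.

- For $j=1,\dots,\Lambda$ in turn, a compressor has a tame pulse on $[a,a+\ell_j]$ and acts as a pusher in Lemma 4, with or without targets.
- For $i=0,\dots,I-1$ in turn, a lifter has a clean pulse on $[a,a+d_i]$. It acts as the pusher in Lemma 3 if it is needed, and is otherwise stretched to width $4d_i$.

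The cohorts with $3J\le a<5J$ are *seeds*. Section IV-C gives them clean pulses of size $J$ on $[a,b]$ by other means. They then follow Stages 3 and 4.

From Stage 2 on, every origin is at least $b-J-2Z$, and every pulse ends by time $b+2Z$. All sizes therefore lie in $[J,J+4Z]$, which is within the range allowed by Lemma 4. Every private link used so far has load at most $2/H$.

### B. The Supply of Pushers

Cohort $a'$ draws pushers only from cohorts $a$ with $a'-2J\le a<a'$. For these, $N_{a'}\le(1+\frac1{2n})N_a$.

At each width $\ell_j$, the compressors of cohort $a$ serve at most one cohort $a'$. The number required is

$$\Big(1-\frac1n\Big)N_{a'}\le\Big(1-\frac1{2n}\Big)N_a ,$$

so there are enough. We share these junctions equally between the two halves of cohort $a$, and each junction takes all its pushers from one half. Partners therefore never share a link after Stage 3.

At width $d_i$, the lifters of cohort $a$ serve at most $m_i$ cohorts, one for each value of $k$ in Stage 1. The number required is at most

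$$m_i\,\frac{2N_a}{I\nu_i}\le\frac{192H}{I}\,N_a\le\frac{N_a}{4n}.\tag{7}$$

There are $N_a/(2n)$ lifters, so at least $N_a/(4n)$ are spare at each width. This number grows without bound in $a$.

### C. Closing the Loop

Put

$$P=1+(H+1)\sum_{3J\le a<5J}N_a,\qquad h_1=\frac J{8\ell_1},\qquad h_g=\frac{h_1+2}8 .$$

Note that $h_g\ge HZ/(64\ell_1)\ge100H$. We add two links $f$ and $g$ with capacities

$$c_f=Ph_1/2,\qquad c_g=2Ph_g=(c_f+P)/2 .$$

Link $g$ carries $2P$ unicast streams of weight one:

- $P-1$ *relay* streams, which start at $g$ and go on to create the seeds;
- one *trigger* stream, which uses only $g$;
- $P$ *return* streams, which are lifted by spare lifters and then cross $f$ and $g$, where they end.

Let $S(L)$ be the state in which $g$ holds the traffic that its classes generate in $L$ time units, evenly mixed, and every other link is empty. We start from $S(L^*)$, where $L^*=(h_g-1)J$. Each relay then leaves $g$ with a clean pulse on $[0,J]$ of speed $h_g$ and origin $-L^*$.

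*Seeds.* Consider a stream of a seed cohort $a$. Put $u=b-J$ and $y=b-Z$, so that $J<u<y<a<b<6J$. The stream is the target of two junctions. Their pushers are relays reserved for this stream, and these relays end there.

The first junction goes from $u$ to $y$ and has one relay, stretched to $[0,u]$. Here $c\ge h_g/6$. The fresh target leaves with a clean pulse of front $y$, origin $u$ and speed $c/2>H+1$. Its width is less than $Z$. Stretch it to $[y,b]$, where it has size $J$ and speed $H$.

The second junction goes from $y$ to $a$ and has $H$ relays, stretched to $[0,y]$. Here $c\ge Hh_g/6$, so

$$\theta=\frac{2H}c\le\frac{12}{h_g}<\frac{\ell_0}Z .$$

Lemma 2 gives $z\le y+(Z-\ell_0)/(1-\theta)<b$. The output is concave and not linear on $[a,b]$, so Lemma 1 turns it into a clean pulse on $[a,b]$ of size $J$.

For both junctions, the left side of (4) is below $36J^2$ and the right side is at least $h_gJ^2/2$. All links used for seeding have load at most $3/H$.

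*Return streams.* Choose an integer $a_0\ge6J$ with $N_{a_0}\ge4nP$. Apply Lemma 3 to each return stream $m$ times, with $\nu=1$, $\ell=\ell_1$ and $h=h_1$, at the positions

$$a_0+\ell_1,\ a_0+2\ell_1,\ \dots,\ a_0+m\ell_1 .$$

Set $\alpha=a_0+(m+1)\ell_1$. By (7), enough lifters are spare. Each return stream reaches $f$ with a clean pulse of speed $h_1$, front $\alpha$ and origin $\alpha-m\ell_1$. Link $f$ is then backlogged exactly on $(\alpha,\beta)$, where

$$\beta-\alpha=\frac{m\ell_1}{h_1/2-1}.$$

None of $P$, $a_0$ and $L^*$ depends on $m$. We choose $m$ so large that $\beta-\alpha\ge3L^*$.

*Order of the links.* Draw an arc $e\to e'$ whenever some class goes directly from link $e$ to link $e'$. Along any path of arcs that avoids $g$, the positions of successive junctions strictly increase. This holds along each stream. It also holds across Stage 3, since cohort $a$ has positions below $a$ before that stage and above $a$ after it. Private links alone form no cycle.

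It follows that every cycle passes through $g$, and that the capacities can be defined one at a time in order of position. All profiles are piecewise linear with rational data, so all capacities are rational. Every load is at most $3/H<\varepsilon/2$.

**Lemma 5 (The Reference Cycle).** *There is a fluid solution starting from $S(L^*)$ with the following properties.*

1. *Links $f$ and $g$ are backlogged on $(\alpha,\beta)$. All other links are empty from some time before $\beta$ until time $2\beta-\alpha$.*
2. *At time $2\beta-\alpha$, the state is $S(\beta-\alpha)$.*
3. *At every time in $[0,\beta]$, every cycle of arcs contains a backlogged link.*

*Proof.* The return streams have speed $1$ on $[0,J]$ and speed at most $1$ until $\alpha$. So $g$ empties at time $J$ and stays empty until $\alpha$, as the construction assumed.

On $(\alpha,\beta)$ the input rate of $g$ is $c_f+P=2c_g$. This fluid leaves during $(\alpha,2\beta-\alpha)$, and the relays in it have speed $1/2$. The links that the relays visit after $g$ have been empty since time $6J$. They remain empty, so no other profile is affected.

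The links of all cohorts are empty after time $\alpha+J<\beta$. The private links of the return streams are empty after time $\alpha+m\ell_1/(h_1-1)<\beta$. During $[\beta,2\beta-\alpha]$, every class of $g$ enters it at its mean rate. This proves 1 and 2.

For 3, link $g$ is itself backlogged if $t<J$ or $t>\alpha$. So let $J\le t\le\alpha$, and take a cycle $g\to e_1\to\dots\to e_p=f\to g$. Each $e_i$ has a single busy period $(s_i,z_i)$. This period begins no later than the front of any stream that enters $e_i$, and it ends strictly after the front of any stream that leaves. Hence $s_{i+1}<z_i$. Also $s_1=0<t$ and $z_p=\beta>t$. The first $i$ with $z_i>t$ therefore has $s_i<t$, and $e_i$ is backlogged at time $t$. ∎

## V. Instability of the Physical Queues

### A. The Packet Network

Choose a positive integer $\lambda$ such that $\lambda$ times each fluid capacity is an integer. Every class has a mean rate of $\lambda$ packets per slot. A stream of weight one is $q$ classes of unit packets in Type M, and one class of packets of length $q$ in Type G. One fluid unit is thus $\lambda q$ units of length, and we multiply the capacities by $\lambda q$.

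To obtain a graph, give every link its own two end nodes. For each pair of partners, merge into one node the heads of their two links just before Stage 3 and the tails of their next two links. Duplication or growth takes place at that node.

Realize every other arc $e\to e'$ by a *connector* link from the head of $e$ to the tail of $e'$, with twice the capacity of $e$. A connector only delays packets by one slot. Each class has its source at the tail of its first link, and a receiver at the head of each last link.

No route repeats a link, and partners share no link after Stage 3. Every route is therefore a path or a tree with two leaves. Every link carries whole streams. In Type M, the multicast share of a stream is at most $2/(q+1)\le\varepsilon$. In Type G, the lengths are $q$ and $q+1$. The networks thus have the stated types.

The next lemma says that the reference cycle survives perturbation. Its quantities are in fluid units, and the bounded content of the connectors is ignored.

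**Lemma 6 (Persistence).** *There are $\delta,\kappa,L_{\min}>0$ with the following property. Suppose that at some slot, taken as slot $0$, the state is within $\delta L$ of $S(L)$, where $L\ge L_{\min}$. Suppose also that for every $t$, over the next $t$ slots,*

- *the arrivals of each class are within $\delta(L+t)$ of $t$ times its mean rate, and*
- *the service offered by each link $e$ is within $\delta(L+t)$ of $c_et$.*

*Then under FIFO, $Q(t)\ge\kappa(L+t)$ for all $t\ge0$.*

The proof is given in the Appendix.

### B. Poisson Sources

> **Theorem 1.** *For every $\varepsilon\in(0,1/2]$ there are a network of Type M and a network of Type G, with fixed routes, independent Poisson sources and load at most $\varepsilon$ on every link, that are unstable under FIFO. Starting from the empty state, $Q(t)\to\infty$ almost surely, and $\liminf_{t\to\infty}Q(t)/t>0$ with positive probability.*

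*Proof.* Let each class inject a Poisson($\lambda$) number of packets in every slot. For any integer $L$, the following event has positive probability.

- In the first slot, a class of the trigger stream injects as much traffic as $g$ serves in $L$ slots, and no other class injects anything.
- In each of the next $L-1$ slots, every class injects exactly $\lambda$ packets.

On this event, the later arrivals at $g$ wait behind the first batch, and every other link holds a bounded amount. After $L$ slots, the state is within a constant of $S(L)$. The constant does not depend on $L$.

By the strong law of large numbers, the deviation of the subsequent arrivals over $t$ slots, minus $\delta t$, is almost surely bounded above in $t$. For large $L$, the hypotheses of Lemma 6 therefore hold with positive probability. The backlog then grows linearly, and the network never empties again.

The ordered queue contents form a countable Markov chain. Every state leads to the empty state, through a long run of slots without arrivals. So the states reachable from the empty state form an irreducible chain, and we have shown that it is transient. Only finitely many states have backlog below a given bound. Hence $Q(t)\to\infty$ almost surely. ∎

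Suppose that each multicast class in the Type M network is replaced by two independent unicast classes, one along each root-to-leaf path. Every load is then at most $\varepsilon(1+\varepsilon)<1$, and the network is positive recurrent by [6, Theorem 1]. The instability is caused by sending the two copies together over their common path.

### C. UMW+ with FIFO Scheduling

We now return to the model of [1], in which the sources are infinitely backlogged and a class may use any route in the graph.

> **Theorem 2.** *Fix $\varepsilon\in(0,1/2]$, and take the Type M network above with $A_{\max}=\lambda$ and empty initial queues. Let UMW+ activate every ON link and break routing ties in favor of the routes constructed above. There is a stationary ergodic link process, in which only $g$ is ever OFF, such that the following holds for all increasing, strictly concave utilities and all sufficiently large $V$.*
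>
> *(a) Every class admits $A_{\max}$ packets in every slot. The virtual queues are bounded, and every link has load at most $\varepsilon$.*
>
> *(b) If the physical queues use FIFO, then with probability at least $1-\varepsilon$,*
>
> $$\liminf_{t\to\infty}\frac{Q(t)}t\ge\kappa',\qquad \limsup_{t\to\infty}\sum_kU_k\Big(\frac{R_k(t)}t\Big)\le U^*-\Delta .$$
>
> *Here $R_k(t)$ counts the class $k$ packets delivered to all their receivers, and $U^*$ is the optimal utility. The constants $\kappa',\Delta>0$ do not depend on $V$.*

*Proof.* Let $g$ be OFF for $L$ consecutive slots in every period of $\Pi\ge2L$ slots, with a uniformly random phase. This process is stationary and ergodic.

(a) As long as every class admits $\lambda$ packets per slot on its constructed route, we have $\tilde Q_e=0$ for $e\ne g$, and $\tilde Q_g\le B:=2P\lambda qL$. A constructed route that avoids $g$ has weight zero, so it has minimum weight.

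A class whose constructed route uses $g$ cannot avoid $g$. Either its source is the tail of $g$, which has no other outgoing link, or its receiver is the head of $g$, which has no other incoming link. That route also has minimum weight.

Let $V$ be so large that $VU_k'(\lambda-)\ge B$ for every $k$. Then (1) equals $\lambda$, and induction on the slot gives the claims about admissions and virtual queues. The outages at most double the load of $g$, so every load is at most $\varepsilon$.

(b) With probability at least $1-L/\Pi$, the first outage is observed in full. At its end, the state is within a constant of $S(L)$. Fix $L\ge L_{\min}$ so large that this constant is at most $\delta L$.

Over the next $t$ slots, later outages remove at most $c_gLt/(\Pi-L)$ service. Choose $\Pi$ so that this is at most $\delta t$ and $L/\Pi\le\varepsilon$. Lemma 6 now gives linear growth.

By [1, Theorem 2], ENTO delivers the admitted rates, so $U^*=\sum_kU_k(\lambda)$. Each packet has at most two copies in the queues. Under FIFO, there is therefore a fixed $\xi>0$ such that at every large time $t$, some class has $R_k(t)/t\le\lambda-\xi$. Take $\Delta=\min_k[U_k(\lambda)-U_k(\lambda-\xi)]$. ∎

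## VI. Conclusion

FIFO is stable at every load below one for fixed-length unicast traffic with fixed routes and i.i.d. sources. We have shown that no positive load guarantees stability on all networks once an arbitrarily small share of the traffic is duplicated, or packets grow by an arbitrarily small factor. In particular, the physical stability theorem for UMW+ does not extend from ENTO to FIFO.

Our networks have unequal link capacities and are far too large to simulate. Theorem 2 also uses a specific tie-breaking rule and a binding admission cap. We do not know how small an unstable network can be for a given $\varepsilon$, or whether Theorem 2 holds under every tie-breaking rule.

## VII. Appendix

### A. Proof of Lemma 6

**Step 1: The reference solution is unique on $[0,\beta]$.** Suppose another fluid solution from $S(L^*)$ agrees with it up to a time $t<\beta$. For a short time after $t$, each link that is backlogged at $t$ sends fluid that it already holds, at full rate. Its output is therefore the same in both solutions.

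By part 3 of Lemma 5, the remaining links contain no cycle. Equations (2) and (3) determine the output of a link from its state and its input. Taking these links in topological order, we see that the two solutions agree slightly beyond $t$. By continuity, they agree on $[0,\beta]$.

Fix the horizon $\tau=2\beta-\alpha+1$, and extend each $\Gamma_{ke}$ as a constant beyond $A_e(\tau)$. All the functions in a fluid solution are Lipschitz with fixed constants, and the equations survive uniform limits. The Arzelà–Ascoli theorem and uniqueness now give the following. For every $\eta>0$, each solution that starts close enough to $S(L^*)$ stays within $\eta$ of the reference solution on $[0,\beta]$.

**Step 2: Nearby solutions reach some $S(L)$ exactly.** Choose $\alpha<t_1<t_2<t_3<\beta$ so that, in the reference solution,

- all links other than $f$ and $g$ are empty from $t_2$ on, and
- the fluid that enters $g$ at $t_1$ leaves strictly before $t_2$.

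Consider a solution within $\eta$ of the reference solution on $[0,\beta]$, where $\eta$ is small. In it, $f$ and $g$ are backlogged on $[t_1,t_3]$, and the fluid that enters $g$ at $t_1$ has left by $t_2$.

Let $\tilde\beta$ be the first time after $t_1$ at which $f$ is empty. Let $t^*$ be the time at which the fluid entering $g$ at $\tilde\beta$ leaves. Either time is taken to be $\tau$ if it has not occurred by then.

On $[t_1,\tilde\beta]$, link $f$ sends at full rate, so the input rate of $g$ is exactly $2c_g$. Hence on $[t_2,t^*]$, every relay class leaves $g$ at no more than half its mean rate.

The links other than $f$ and $g$ form an acyclic network, which holds $O(\eta)$ fluid at time $t_2$. On $[t_2,t^*]$, every class enters this network at no more than its mean rate. Once the predecessors of a link within it are empty, the input rate of that link is at most $3/H$ of its capacity. The link then drains in a further time $O(\eta)$ and stays empty. By induction in topological order, all these links are empty on $[t_3,t^*]$.

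On that interval, the return classes reach $f$ at exactly their mean rates. So $f$ drains at the same rate as in the reference solution, and $\tilde\beta=\beta+O(\eta)$. At time $\tilde\beta$, the backlog of $g$ is $c_g(\beta-\alpha)+O(\eta)$. For small $\eta$ it follows that $t^*<\tau$ and

$$t^*-\tilde\beta=\beta-\alpha+O(\eta)\ge2L^* .$$

During $[\tilde\beta,t^*]$, every class of $g$ enters it at exactly its mean rate. The state at time $t^*$ is therefore exactly $S(t^*-\tilde\beta)$.

The total backlog is bounded below on $[0,t^*]$ by a fixed positive constant. On $[0,t_3]$, this follows from part 3 of Lemma 5 and closeness to the reference solution. After $t_3$, the backlog of $g$ first rises and then falls to $2P(t^*-\tilde\beta)$.

**Step 3: One cycle of the packet network.** The fluid equations are invariant under a common scaling of time and mass. Rescale so that $L^*=1$, and keep the name $\tau$ for the horizon. Steps 1 and 2 give $\delta_0,\kappa_0>0$ with the following property. Every fluid solution that starts within $\delta_0$ of $S(1)$ reaches some $S(\tilde L)$ with $\tilde L\ge2$ at a time $t^*\in(0,\tau)$, and its backlog is at least $2\kappa_0$ until then.

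We claim that there are $\delta_1,L_{\min}>0$ such that the following holds for $L\ge L_{\min}$. Suppose the packet network starts within $\delta_0L$ of $S(L)$, and its cumulative arrivals and offered service deviate by at most $\delta_1L$ during the next $\tau L$ slots. Then at some later one of those slots it is within $\delta_0L'$ of $S(L')$ for some $L'\ge2L$, and its backlog is at least $\kappa_0L$ until then.

If the claim is false, take counterexamples with $L\to\infty$ and $\delta_1\to0$, and divide time and mass by $L$. At slot boundaries, the packet network satisfies (2), (3) and the routing relations up to bounded errors, with the actual arrivals and offered service in place of their nominal values. This holds however simultaneous arrivals are ordered.

The rescaled functions are within $o(1)$ of uniformly Lipschitz functions. A subsequence therefore converges uniformly to a fluid solution that starts within $\delta_0$ of $S(1)$. Far enough along this subsequence, the claim holds at slot $\lfloor t^*L\rfloor$ with $L'=\tilde LL$. This is a contradiction.

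**Step 4: Iteration.** Put

$$\delta=\min\Big\{\delta_0,\ \frac{\delta_1}{2(1+2\tau)}\Big\},\qquad \kappa=\frac{\kappa_0}{1+2\tau}.$$

Start with $T_0=0$ and $L_0=L$. We use Step 3 repeatedly to obtain slots $T_j$ and scales $L_j$ with

$$L_{j+1}\ge2L_j,\qquad T_j<T_{j+1}\le T_j+\tau L_j .$$

At the start of cycle $j$ we have $T_j\le\tau(L_0+\dots+L_{j-1})\le\tau L_j$. The deviations during the next $\tau L_j$ slots are thus at most $2\delta(L+2\tau L_j)\le\delta_1L_j$, so Step 3 applies again.

For $T_j\le t\le T_{j+1}$ we have $L+t\le(1+2\tau)L_j$. Hence

$$Q(t)\ge\kappa_0L_j\ge\kappa(L+t).$$

Since $T_j\to\infty$, this proves the lemma. ∎
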